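# Sequential Convexification of Ellipsoids and Paraboloids with Polynomially Many Split Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed 0-1 program can be solved by convexifying one binary variable at a time. We prove an analogue for general integer variables when the continuous relaxation is an ellipsoid or a paraboloid. Suppose the data are rational and the linear objective is bounded on the relaxation. Then there is a sequence of split disjunctions, of length polynomial in the encoding length and $\log(1/\varepsilon)$, whose successive convexification brings the relaxation bound within $\varepsilon$ of the mixed-integer optimum. Polynomially many steps also prove infeasibility, and they give the exact optimum if the objective involves only integer variables. For a rational ellipsoid, one sequence of length polynomial in the encoding length and $1/\varepsilon$ approximates the whole mixed-integer hull within $\varepsilon$ in the norm of the ellipsoid. In contrast, the intersection of two ellipsoids can require exponentially many disjunctions. Our bounds count disjunctions and are not running times.

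**Keywords:** Mixed-integer conic programming, split disjunctions, sequential convexification, lattice basis reduction

## 1 Introduction

We study the problem

$$\sup\{d^\top x:\ x\in S\},\qquad S:=\{x\in C:\ x_j\in\mathbb Z\ \ \forall j\in J\},\tag{1}$$

where $C$ is an affine cross-section of the second-order cone that is an ellipsoid or a paraboloid. Let $k:=|J|$. Problem (1) is NP-hard, since it contains the closest vector problem.

Call a vector *integral* if its entries are integers and vanish outside $J$. An integral vector $\pi$ and an integer $\pi_0$ define a *split*. To *convexify* a convex set $K$ with this split is to replace $K$ by

$$\operatorname{conv}\{x\in K:\ \pi^\top x\le\pi_0\ \vee\ \pi^\top x\ge\pi_0+1\}.\tag{2}$$

For $K=C$, this operation is well understood. Dadush et al. [9] and Modaresi et al. [16] derived formulas for it. Yıldız and Cornuéjols [19] showed that, under mild assumptions, one convex inequality convexifies any two-term disjunction on an ellipsoid or a paraboloid. Their results make the convexification of one disjunction the natural unit of work for nonlinear cuts. We ask how many such steps are needed to solve (1).

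For binary variables, Balas's sequential convexification theorem [3] shows that $k$ steps suffice. General integer variables behave very differently. On polytopes, splits on single variables converge in the limit [17], but they can need infinitely or exponentially many steps already in dimension three [5]. With continuous variables, even infinitely many splits per round may fail to reach the optimum in finitely many rounds [8]. Dash et al. [10] constructed mixed-integer polyhedral sets that need exponentially many splits even when these are imposed simultaneously. On the positive side, Bhardwaj and Narayanan recently proved that rational pure-integer polyhedra have polynomial split rank [6], and polynomial-size split proofs in fixed dimension [7]. A bound on the rank counts rounds, each of which may use every split, so it does not bound the number of disjunctions. We know of no earlier polynomial bound on that number for (1) in variable dimension, even for the closest vector problem.

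Our main result, Theorem 2, gives such a bound. For rational data and an objective that is bounded on $C$, the number of steps needed to reach accuracy $\varepsilon$ is polynomial in the encoding length and $\log(1/\varepsilon)$. It is polynomial in the encoding length alone for proving infeasibility, and for reaching the exact optimum of an integral objective (Corollary 1). For ellipsoids, a single sequence serves all objectives if we allow polynomial dependence on $1/\varepsilon$ (Theorem 3). No such result holds for the intersection of two ellipsoids (Theorem 4).

As in Balas's theorem, the intermediate sets need not have short descriptions. We do not claim that the splits can be found in polynomial time, and we have not optimized the exponents. Our proofs use the convexity of the defining quadratic and do not cover hyperboloids.

The splits come from a variant of dual Korkine–Zolotarev reduction [15] in which the metric changes from one level to the next. The construction draws on three ideas from lattice theory. Håstad [11] certified distance from a lattice by fractional parts of dual vectors. Aharonov and Regev [1] showed that polynomially many dual vectors can serve many points at once. Hunkenschröder et al. [13] used short dual vectors to bound the coordinates of Voronoi vectors. We analyze the iterated convex hulls through martingales, in the manner of Aumann and Hart [2].

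Section 2 reformulates the problem. Section 3 measures the progress made by two passes through a suitable list of splits, and Section 4 constructs such a list. Section 5 contains the main theorems and two examples.

For a positive semidefinite matrix $M$ we write $\|h\|_M:=\sqrt{h^\top Mh}$. The distance from a real number $\zeta$ to the nearest integer is $\operatorname{dist}(\zeta,\mathbb Z)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 From Cross-Sections to Convex Quadratic Inequalities

Let $C$ be the intersection of the second-order cone with a rational affine subspace $E$. If $E$ has no mixed-integer point, the integer Farkas lemma gives a single split that removes all of $E$. Otherwise, the Hermite normal form gives rational affine coordinates on $E$, of polynomial size, in which the mixed-integer points are those whose first few coordinates are integers. These coordinates are integer affine functions of the variables $x_j$, $j\in J$. Hence splits in the new coordinates are also splits in the old ones.

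When $C$ is an ellipsoid or a paraboloid, it is defined within $E$ by one convex quadratic inequality. We may therefore work with

$$C=\{x\in\mathbb R^n:\ q(x)\le0\},\qquad \mathcal Z:=\mathbb Z^k\times\mathbb R^{n-k},\qquad S=C\cap\mathcal Z,$$

where $k\ge1$ and $q$ is a quadratic polynomial with quadratic part $x^\top Qx$, $Q\succeq0$. We allow real data unless stated otherwise.

**Assumption 1.** *The set $C$ is nonempty. Either $Q\succ0$, or $Q$ has rank $n-1$ and $q$ is not constant along $\ker Q$.*

**Assumption 2.** *We have $d\neq0$, and $U:=\sup\{d^\top x:\ x\in C\}$ is finite.*

The two cases of Assumption 1 are the ellipsoid and the paraboloid. In the second case, $C+\ker Q=\mathbb R^n$, so Assumption 2 prevents $d$ from being orthogonal to $\ker Q$. In both cases $Q+dd^\top\succ0$, and the sets $\{x\in C:\ d^\top x\ge\gamma\}$ are compact.

**Remark 1.** The set (2) is the union of the two sides of the disjunction and the convex hull of two parallel sections of $K$. If $K$ is closed and both sections are nonempty, they have the same recession cone. Thus (2) is closed whenever $K$ is [18, Corollary 9.8.1], and no closures need to be taken.

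A *list* is a finite family $\Pi$ of integral vectors, each with an interval $I_\pi=[a_\pi,b_\pi]$ having integer endpoints. A *pass* goes through $\Pi$ in a fixed order. For each $\pi$, it convexifies successively with the splits $(\pi,j)$, $j=a_\pi-1,\dots,b_\pi$.

**Observation 1.** *Let $K'$ be obtained from a convex set $K$ by the splits belonging to one vector $\pi$ of a list. Every point of $K'$ is a convex combination of at most two points $y\in K$ for which $\pi^\top y$ is an integer or lies outside $(a_\pi-1,b_\pi+1)$.*

Indeed, suppose $x\in K'$ does not itself have this property. Then $j<\pi^\top x<j+1$ for one of the splits used. Since $x$ survived that split, it lies on a segment in $K$ that meets both of its hyperplanes.

## 3 Two Passes through a List of Splits

Fix $\eta>0$ and define the slack function $s:=\eta-q$. Then

$$s(x+h)=s(x)+\nabla s(x)^\top h-\|h\|_Q^2.\tag{3}$$

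We will strengthen an inequality $s\ge\nu t$, with $t$ affine, by increasing $\nu$ geometrically. By (3), a point gains slack when it is the average of points that are far apart in $\|\cdot\|_Q$. Our splits, however, may be cheap to cross in a direction that changes $t$. The upper bound on $t$ will block such crossings on one side. The next result shows that this is enough if we make two passes.

**Proposition 1.** *Let $K$ be convex, $t$ affine, and $\nu>0$. Suppose $s\ge\nu t$ and $t\le1$ on $K$. Suppose a nonempty list $\Pi$ and numbers $\theta>0$, $\omega_\pi>0$, and $r_\pi\in[-\frac12,\frac12]$ satisfy the following conditions.*

*a) For all $\pi\in\Pi$ and $y,y'\in\mathbb R^n$,*

$$\omega_\pi\Big(\pi^\top(y'-y)-r_\pi\big(t(y')-t(y)\big)\Big)^2\le\|y'-y\|_Q^2.$$

*b) For every $x\in K$ with $t(x)>0$, some $\pi\in\Pi$ satisfies $\pi^\top x\in I_\pi$ and $\omega_\pi\operatorname{dist}(\pi^\top x,\mathbb Z)\ge\theta s(x)$.*

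*Then every point that remains after two passes satisfies*

$$s\ge\Big(1+\frac{\theta}{10|\Pi|}\Big)\nu t.$$

*Proof.* Let $x$ be a remaining point. The claim is immediate if $t(x)\le0$, so assume $t(x)>0$. Let $\pi_1,\dots,\pi_N$ be the vectors of $\Pi$ in reverse order.

Apply Observation 1 repeatedly, and read the convex multipliers as probabilities. This gives a martingale $X_0=x,X_1,\dots,X_{2N}$ with finitely many values, all in $K$. For each $i$, the numbers $\pi_i^\top X_i$ and $\pi_i^\top X_{N+i}$ are integers or lie outside $(a_{\pi_i}-1,b_{\pi_i}+1)$.

Let $V:=\mathbb E\|X_{2N}-x\|_Q^2$. Martingale increments are orthogonal, so $\mathbb E\|X_j-X_i\|_Q^2\le V$ for all $i\le j$. By (3),

$$s(x)-\nu t(x)=\mathbb E\big[s(X_{2N})-\nu t(X_{2N})\big]+V\ge V.\tag{4}$$

Let $A$ be the event that $t(X_i)>0$ for all $i\le N$. Stop the martingale when $t$ first becomes nonpositive, or at time $N$ if this has not happened. This gives $t(x)\le\mathbb E[t(X_N)\mathbf 1_A]$, and hence

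$$\nu t(x)\le\mathbb E[s(X_N)\mathbf 1_A].\tag{5}$$

Fix $i$, write $\pi=\pi_i$, and drop the subscript $\pi$ from $a,b,r,\omega$. Define $\xi_i:=\operatorname{dist}(\pi^\top X_N,\mathbb Z)$ if $A$ occurs and $\pi^\top X_N\in[a,b]$, and $\xi_i:=0$ otherwise. We claim that

$$\omega\,\mathbb E\xi_i\le10V.\tag{6}$$

After negating $\pi$ and its interval if necessary, we may assume $r\ge0$. Suppose $y,y'\in K$, $t(y)>0$, and $\pi^\top(y'-y)\ge1$. Then $r(t(y')-t(y))\le\frac12$, so condition a) gives

$$\omega\,\pi^\top(y'-y)\le4\|y'-y\|_Q^2.\tag{7}$$

Let $B$ be the event that $t(X_i)>0$ and $\pi^\top X_i\in\{a,\dots,b\}$. On $B$, the increment $D:=\pi^\top(X_{N+i}-X_i)$ is either nonpositive or at least $1$. Moreover, $\mathbb E[D\mathbf 1_B]=0$. By (7),

$$\omega\,\mathbb E\big[|D|\mathbf 1_B\big]=2\omega\,\mathbb E\big[\max\{D,0\}\mathbf 1_B\big]\le8V.$$

On $B$ we have $\xi_i\le|\pi^\top(X_N-X_i)|$, and $\pi^\top(X_N-X_i)$ is the conditional expectation of $D$ at time $N$. Jensen's inequality gives $\omega\,\mathbb E[\xi_i\mathbf 1_B]\le8V$.

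Now suppose $\xi_i>0$ and $B$ fails. Then $\pi^\top X_i$ lies outside $(a-1,b+1)$, so $|\pi^\top(X_N-X_i)|\ge1$. Both $t(X_i)$ and $t(X_N)$ are positive, so (7) applies in one of the two orders. Since $\xi_i\le\frac12$, we get $\omega\xi_i\le2\|X_N-X_i\|_Q^2$. This case contributes at most $2V$, which proves (6).

By condition b), $\theta s(X_N)\mathbf 1_A\le\sum_i\omega_{\pi_i}\xi_i$. With (5) and (6), this gives $\theta\nu t(x)\le10NV$. The result follows from (4). $\square$

## 4 A Short List of Splits

Fix a matrix $T\succeq0$ with $Q+T\succ0$, a point $c\in\mathbb R^n$, and a number $\rho\ge1$. Let $X$ be the set of points $x$ such that

$$s(x)>0,\qquad\|x-c\|_T\le\rho,\qquad s(z)\le0\ \text{ for all }z\in\mathcal Z\text{ with }\|z-x\|_T\le4.$$

We construct one list that detects the fractionality of every point of $X$ in proportion to its slack. If $X$ is empty, the empty list will do, so assume $X\ne\emptyset$. Then

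$$\kappa_0:=\sup\{s(y):\ \|y-c\|_T\le\rho+2\}$$

is positive. It is finite because $s(y)-\|y-c\|_T^2$ is strictly concave.

We use the following weak form of Banaszczyk's transference theorem.

**Theorem 1** ([4])**.** *Let $\Lambda$ be a full-rank lattice in a Euclidean space of dimension $m\ge1$, with covering radius $\mu$. There is a nonzero linear form of norm at most $m/\mu$ that takes integer values on $\Lambda$.*

Let $G:=\{\kappa_0(2k)^{-2a}:\ a=0,1,2,\dots\}$. For $\kappa>0$, define the inner product

$$\langle g,h\rangle_\kappa:=g^\top(Q/\kappa+T)h,$$

and write $|\cdot|_\kappa$ for its norm.

Suppose we have chosen vectors $p_1,\dots,p_{j-1}$ that are part of a basis of the lattice of integral vectors. Let $W_j:=\{h:\ p_i^\top h=0\ \forall i<j\}$. Then

$$\mathcal Z+W_j=\{y:\ p_i^\top y\in\mathbb Z\ \ \forall i<j\}.$$

Let $\mu_j(\kappa)$ be the largest $|\cdot|_\kappa$-distance from a point of $W_j$ to $\mathcal Z\cap W_j$, and set

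$$\kappa_j:=\inf\big(\{\kappa_{j-1}\}\cup\{\kappa\in G:\ \mu_j(\kappa)\le1\}\big).$$

If $\kappa_j=0$, we stop and put $\ell:=j-1$. This happens for $j=k+1$ at the latest.

Otherwise $\kappa_j\in G$ and $\mu_j(\kappa_j/(2k)^2)>1$, so $\mu_j(\kappa_j)>1/(2k)$. Apply Theorem 1 in the quotient of $W_j$ by $\{0\}\times\mathbb R^{n-k}$, and divide the resulting form by an integer to make it primitive. It is then the restriction to $W_j$ of an integral vector $p_j$ that extends our partial basis. We can write

$$p_j^\top h=\alpha_j\langle v_j,h\rangle_{\kappa_j}\quad\forall h\in W_j,\qquad\text{where }v_j\in W_j,\quad|v_j|_{\kappa_j}=1,\quad0<\alpha_j\le2k^2.$$

Put $f_j:=(Q/\kappa_j+T)v_j$. The vector $p_j-\alpha_jf_j$ is orthogonal to $W_j$. By induction, it lies in $\operatorname{span}\{p_1,\dots,p_{j-1}\}=\operatorname{span}\{f_1,\dots,f_{j-1}\}$.

**Remark 2.** For $i<j\le\ell$ we have

$$f_i^\top v_j=0\qquad\text{and}\qquad\kappa_j|f_j^\top v_i|\le\frac{\kappa_i}{2k}.\tag{8}$$

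The equation holds because $v_j\in W_{i+1}$. If $\kappa_i=\kappa_j$, it also gives $f_j^\top v_i=0$. Otherwise $\kappa_j\le\kappa_i/(2k)^2$, and the inequality follows from $|f_j^\top v_i|\le|v_i|_{\kappa_j}\le\sqrt{\kappa_i/\kappa_j}$.

The next lemma shows that $\kappa_j$ controls the slack on the lattice translates of $W_j$.

**Lemma 1.** *Let $x\in X$, $1\le j\le\ell+1$, and $y\in\mathcal Z+W_j$.*

*a) If $\|y-x\|_T\le2$, then $s(y)\le4\kappa_j$.*

*b) If $j\le\ell$, $\|y-x\|_T\le1$, and $s(y)\ge0$, then $|\nabla s(y)^\top v_j|\le5\kappa_j$.*

*Proof.* a) We have $s(y)\le\kappa_0$. It therefore suffices to show $s(y)\le4\kappa$ whenever $\mu_i(\kappa)\le1$ for some $i\le j$.

Let $u$ maximize $\nabla s(y)^\top u$ over $\{u\in W_i:\ |u|_\kappa\le1\}$. Since $y\in\mathcal Z+W_i$, there is $z\in\mathcal Z\cap(y+W_i)$ with $|y+u-z|_\kappa\le1$. The choice of $u$ gives $\nabla s(y)^\top(z-y)\ge0$. Also $|z-y|_\kappa\le2$, so $\|z-x\|_T\le4$ and $\|z-y\|_Q^2\le4\kappa$. By (3), $0\ge s(z)\ge s(y)-4\kappa$.

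b) Apply a) to $y\pm v_j$, and use (3) together with $\|v_j\|_Q^2\le\kappa_j$. $\square$

**Proposition 2.** *There is a list $\Pi$ of $O(k^2\log(2k\rho))$ vectors, with intervals of length $O(k^3\rho)$, and there are numbers $\kappa_\pi\in(0,\kappa_0]$, such that the following hold.*

*a) Every $\pi\in\Pi$ can be written as $\lambda+\tau$, where for all $h\in\mathbb R^n$*

$$|\lambda^\top h|\le8k^3\kappa_\pi^{-1/2}\|h\|_Q\qquad\text{and}\qquad|\tau^\top h|\le8k^3\|h\|_T.$$

*b) For every $x\in X$, some $\pi\in\Pi$ satisfies $\pi^\top x\in I_\pi$ and*

$$\kappa_\pi\operatorname{dist}(\pi^\top x,\mathbb Z)\ge\frac{s(x)}{500k^3}.$$

*Proof.* We first define candidate vectors. For $j\le\ell$, let $m_j:=\lceil5k^3/\alpha_j\rceil$, so that $5k^3\le m_j\alpha_j\le7k^3$. For $1\le m\le m_j$, subtract suitable integer multiples of $p_{j-1},\dots,p_1$, in this order, from $mp_j$. This gives an integral vector

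$$\pi_{j,m}=m\alpha_jf_j+\sum_{i<j}\chi_if_i,\qquad|\chi_i|\le\frac{\alpha_i}2\le k^2.\tag{9}$$

Assign to it the number $\kappa_j$. The absolute values of the coefficients in (9) sum to at most $8k^3$. Write each $f_i$ as $Qv_i/\kappa_i+Tv_i$. The Cauchy–Schwarz inequality and $\kappa_i\ge\kappa_j$ then give a).

Next we define the intervals. The affine function

$$F_i(y):=v_i^\top T(y-c)-\frac{\nabla s(y)^\top v_i}{2\kappa_i}$$

has gradient $f_i$. Let $P_j:=\{y:\ |F_i(y)|\le5\rho\ \forall i\le j\}$. By (9), the values of $\pi_{j,m}^\top y$ on $P_j$ lie in an interval of length $80k^3\rho$. Round its endpoints outward to integers, and call the result $I_{j,m}$.

Finally we select a few candidates. The vectors $\pi_{1,m_1},\dots,\pi_{j,m_j}$ span the same space as $p_1,\dots,p_j$. Hence $p_j^\top y$ is determined by the numbers $\pi_{i,m_i}^\top y$, $i\le j$. Let $R_j$ be the set of values in $(m_j^{-1}\mathbb Z)\setminus\mathbb Z$ that $p_j^\top y$ takes when each $\pi_{i,m_i}^\top y$ is an integer in $I_{i,m_i}$. Then $|R_j|\le(83k^3\rho)^k$.

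Fix $\zeta\in R_j$. As $m$ runs through $1,\dots,m_j$, the fractional part of $m\zeta$ is uniformly distributed on $\{0,\frac1g,\dots,\frac{g-1}g\}$ for some $g\ge2$. At least a third of these numbers lie in $[\frac14,\frac34]$. A greedy choice therefore gives a set $M_j\subseteq\{1,\dots,m_j\}$ of size $O(k\log(2k\rho))$, containing $m_j$, such that

$$\text{for every }\zeta\in R_j,\text{ some }m\in M_j\text{ satisfies }\operatorname{dist}(m\zeta,\mathbb Z)\ge\tfrac14.\tag{10}$$

Let $\Pi:=\{\pi_{j,m}:\ j\le\ell,\ m\in M_j\}$.

It remains to prove b). Suppose it fails for some $x\in X$, and put $\beta:=s(x)/(500k^3)$. For $j=1,\dots,\ell+1$, we construct points $y_j=x-\sum_{i<j}e_iv_i$ such that

- i) $\kappa_i|e_i|\le\beta$ and $|e_i|\le1/k$ for all $i<j$;
- ii) $y_j\in\mathcal Z+W_j$, and $\pi_{i,m_i}^\top y_j$ is an integer in $I_{i,m_i}$ for all $i<j$;
- iii) $s(y_j)\ge s(x)-6(j-1)\beta$.

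These properties imply $\|y_j-x\|_T\le1$ and $s(y_j)\ge s(x)/2$. Lemma 1 a) then gives $\kappa_j\ge s(x)/8$. For $j=\ell+1$, this contradicts $\kappa_{\ell+1}=0$.

Start with $y_1=x$. Suppose $y_1,\dots,y_j$ have been constructed and $j\le\ell$. Put $\delta:=\beta/\kappa_j$, so that $\delta\le2/(125k^3)$. By (8) and i),

$$|f_j^\top(x-y_j)|\le\frac\delta2,\qquad|f_i^\top(x-y_j)|\le\frac{3\beta}{2\kappa_i}\le\frac{3\delta}2\quad\forall i<j.\tag{11}$$

Lemma 1 b) gives $|F_j(y_j)|\le\rho+1+\frac52$, so $|F_j(x)|\le5\rho$ by (11). The earlier steps gave the same bound for $F_i(x)$, $i<j$. Thus $x\in P_j$, and $\pi_{j,m}^\top x\in I_{j,m}$ for all $m\in M_j$.

The failure of b), together with (9) and (11), now gives for all $m\in M_j$

$$\operatorname{dist}(\pi_{j,m}^\top x,\mathbb Z)+|\pi_{j,m}^\top(x-y_j)|\le\Big(1+\frac{m\alpha_j}2+\frac{3k^3}2\Big)\delta\le m_j\alpha_j\delta.\tag{12}$$

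Note that $\pi_{j,m}^\top v_j=m\alpha_j$. Choose $e_j$ so that, for $y_{j+1}:=y_j-e_jv_j$, the number $\pi_{j,m_j}^\top y_{j+1}$ is the integer nearest to $\pi_{j,m_j}^\top x$. This integer lies in $I_{j,m_j}$. By (12), $|e_j|\le\delta$, which proves i). Lemma 1 b) and (3) give

$$s(y_{j+1})\ge s(y_j)-5\kappa_j|e_j|-\kappa_je_j^2\ge s(y_j)-6\beta,$$

which proves iii).

Moving along $v_j$ does not change $p_i^\top y$ for $i<j$. To prove ii), we therefore only need to show that $\zeta:=p_j^\top y_{j+1}$ is an integer. Since $y_{j+1}\in\mathcal Z+W_j$, we have $\pi_{j,m}^\top y_{j+1}\equiv m\zeta\pmod1$. In particular, $m_j\zeta\in\mathbb Z$. For every $m\in M_j$, (12) yields

$$\operatorname{dist}(m\zeta,\mathbb Z)\le m_j\alpha_j\delta+m\alpha_j|e_j|\le14k^3\delta<\tfrac14.$$

By (10), $\zeta\notin R_j$. Hence $\zeta\in\mathbb Z$, and the induction is complete. $\square$

## 5 Sequential Convexification of Ellipsoids and Paraboloids

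### 5.1 The Main Result

We first state the main result for real data. The margin $\eta$ in its statement exists, by compactness, whenever $\gamma$ exceeds the optimal value of (1).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\gamma<U$ and $\eta>0$ be such that $q(z)\ge\eta$ for all $z\in\mathcal Z$ with $d^\top z\ge\gamma$. Let $\Delta:=\max\{-q(x):\ x\in C,\ d^\top x\ge\gamma\}$. For every $\varepsilon\in(0,1)$, there is a sequence of*

$$O\Big(k^{20}\,\log\frac2\varepsilon\,\log\Big(2+\frac\Delta\eta\Big)\Big)$$

*splits such that, after $C$ is convexified with them one at a time, every remaining point satisfies $d^\top x\le\gamma+\varepsilon(U-\gamma)$.*

*Proof.* We work in phases. At the start of a phase, the current set $K\subseteq C$ satisfies $d^\top x\le u$ for some $u>\gamma$. Initially $u=U$. Put

$$w:=\frac{u-\gamma}{65k^3},\qquad t(x):=1-\frac{u-d^\top x}w,\qquad T:=\frac{dd^\top}{(16k^3w)^2}.$$

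Apply Proposition 2 with $s=\eta-q$, $\rho=1$, and any $c$ with $t(c)=0$.

We check that every $x\in K$ with $t(x)>0$ belongs to $X$. We have $s(x)\ge\eta$ and $\|x-c\|_T\le1$. If $z\in\mathcal Z$ and $\|z-x\|_T\le4$, then $d^\top z>u-w-64k^3w\ge\gamma$, so $s(z)\le0$. In particular, if the list is empty, then $t\le0$ on $K$ and the phase needs no splits.

In Proposition 2 a), the vector $\tau$ must equal $r_\pi d/w$ with $|r_\pi|\le\frac12$. The hypotheses of Proposition 1 therefore hold with

$$\omega_\pi=\frac{\kappa_\pi}{64k^6},\qquad\theta=\frac1{32000k^9},\qquad\nu=\eta.$$

They continue to hold as $K$ shrinks and $\nu$ is updated. Every two passes multiply $\nu$ by $1+\Omega(1/(k^{11}\log2k))$. After $O(k^{11}\log(2k)\log(2+\Delta/\eta))$ passes, we have $\nu\ge2(\Delta+\eta)$. Each pass consists of $O(k^5\log2k)$ splits.

A remaining point with $t>0$ has $s\le\Delta+\eta$, and hence $t\le\frac12$. The phase thus replaces $u$ by $u-w/2$, which multiplies $u-\gamma$ by $1-1/(130k^3)$. So $O(k^3\log(2/\varepsilon))$ phases suffice. Multiplying the three counts gives the stated bound. $\square$

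For rational data, the margin is never too small.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $q$ and $d$ be rational with total encoding length $\sigma$.*

*a) If (1) has optimal value $\gamma^*>-\infty$, then for every $\varepsilon\in(0,1)$, some sequence of $\operatorname{poly}(\sigma,\log(1/\varepsilon))$ convexifications makes $d^\top x\le\gamma^*+\varepsilon$ valid.*

*b) If, in addition, $d$ is integral, then some sequence of $\operatorname{poly}(\sigma)$ convexifications makes $d^\top x\le\gamma^*$ valid.*

*c) If $S=\emptyset$, then some sequence of $\operatorname{poly}(\sigma)$ convexifications yields the empty set.*

*Proof.* a) A rational ellipsoid lies within distance $2^{\operatorname{poly}(\sigma)}$ of the origin. A rational paraboloid contains a unit cube, and hence a point of $\mathcal Z$, within such a distance. Thus $|\gamma^*|\le2^{\operatorname{poly}(\sigma)}$. Choose a rational $\gamma\in(\gamma^*,\gamma^*+\varepsilon/2]$ of size polynomial in $\sigma$ and $\log(1/\varepsilon)$. We may assume $\gamma<U$.

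The maximum of $d^\top x$ subject to $q(x)\le1$ is a root of a rational equation of degree at most two and polynomial size. Also, $q(x)+(d^\top x)^2$ is strictly convex. Hence $\{x:\ q(x)\le1,\ d^\top x\ge\gamma\}$ lies in a cube $[-R,R]^n$, where $R$ is an integer of polynomial size.

Fix the first $k$ coordinates at integers in $[-R,R]$, and minimize $q$ over the points of the cube with these coordinates and $d^\top x\ge\gamma$. If this program is feasible, its value is positive because $\gamma>\gamma^*$. As the value of a rational convex quadratic program, it is a rational number of polynomial size [14]. We may therefore choose $\eta\le1$ with $\log(1/\eta)$ polynomially bounded. The numbers $\Delta$ and $U-\gamma$ are at most exponential. Now apply Theorem 2 with accuracy $\varepsilon/(2+2(U-\gamma))$.

b) Apply a) with $\varepsilon=\frac12$, and then convexify with the split $(d,\gamma^*)$.

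c) Here $C$ is an ellipsoid. Repeat the proof of a) with $\gamma:=\lfloor\min_{x\in C}d^\top x\rfloor-1$ and $\varepsilon=\frac12$. $\square$

Part b) covers the minimization of a strictly convex quadratic $f$ with integer coefficients over the integer points, and hence the closest vector problem. It suffices to take the paraboloid $f(x)\le z$, with $z$ an integer variable, and maximize $-z$.

The sequence in Theorem 2 depends on $d$. For an ellipsoid, one list can serve all objectives. A *fiber* of $\mathcal Z$ is an affine subspace obtained by fixing the first $k$ coordinates at integers.

**Theorem 3.** *Let $q(x)=\|x-c\|_Q^2-1$ with $Q\succ0$. Let $\eta_0\in(0,1]$ be such that $q\ge\eta_0$ on every fiber that misses $C$. For every $\varepsilon\in(0,1)$, there is a list with $O(k^5\varepsilon^{-1}\log(2k/\varepsilon))$ splits such that*

$$O\Big(k^{11}\varepsilon^{-2}\,\log\frac{2k}\varepsilon\,\log\frac2{\varepsilon\eta_0}\Big)$$

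*passes turn $C$ into a set $K$ with*

$$\operatorname{conv}S\subseteq K\subseteq\operatorname{conv}S+3\varepsilon(C-c).$$

*In particular, $K$ is empty if $S$ is.*

*Proof.* The first inclusion holds for any sequence of splits. Put $\eta:=\min\{\eta_0,\varepsilon^2\}$, and apply Proposition 2 with $T=16Q/\varepsilon^2$ and $\rho=4/\varepsilon$. Since $s\le2$, we have $\kappa_\pi\le2$. Therefore

$$|\pi^\top h|\le\frac{56k^3}{\varepsilon\sqrt{\kappa_\pi}}\|h\|_Q\qquad\forall\pi\in\Pi.$$

Condition a) of Proposition 1 thus holds for every affine $t$, with $r_\pi=0$ and $\omega_\pi=\varepsilon^2\kappa_\pi/(56k^3)^2$.

Consider $z\in\mathcal Z$ with $s(z)>0$. Its fiber meets $C$ in a $\|\cdot\|_Q$-ball, say with center $z_0$ and radius $r\ge0$. Then $q(z)=\|z-z_0\|_Q^2-r^2<\varepsilon^2$, so $z$ is within $\|\cdot\|_Q$-distance $\varepsilon$ of $S$.

Suppose $S\ne\emptyset$. For any $a$ with $a^\top Q^{-1}a=1$, define

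$$t(x):=\tfrac12\Big(a^\top x-\max_{z\in S}a^\top z-2\varepsilon\Big).$$

Then $t\le1$ on $C$. By the previous paragraph, every $x\in C$ with $t(x)>0$ belongs to $X$. If the list is empty, there is no such $x$. Otherwise Proposition 1 applies with $\theta=\Omega(\varepsilon^2/k^9)$, starting from $\nu=\eta$. After the stated number of passes, $\nu\ge4/\varepsilon$, so $t\le\varepsilon/2$ on $K$. In either case, $a^\top x\le\max_{z\in S}a^\top z+3\varepsilon$ on $K$. The passes do not depend on $a$, so the second inclusion follows.

If $S=\emptyset$, then $C\subseteq X$. The same argument with $t\equiv1$ gives $s>2$ on $K$, so $K=\emptyset$. $\square$

**Remark 3.** For rational data, the minimum of $q$ on a fiber is a quadratic function of the integer coordinates, with rational coefficients of polynomial size. Hence $\eta_0$ can be chosen with $\log(1/\eta_0)$ polynomial in the encoding length. The number of distinct splits in Theorem 3 is bounded in terms of $k$ and $\varepsilon$ alone.

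### 5.2 Two Examples

Both examples use the fact that a point survives unless it lies strictly between the two hyperplanes of some split in the sequence. All variables are integer.

#### 5.2.1 Splits on Single Variables

For a positive integer $R$, the ellipse

$$16\big(x_1-x_2-\tfrac12\big)^2+x_2^2/R^2\le1$$

has no integer point. It contains the points $(j+\frac12,j)$ for $j=-R,\dots,R$. A split on a single variable excludes at most one of them. Thus $2R+1$ such splits are needed, although the encoding length is $O(\log R)$. General splits are therefore essential in Corollary 1.

#### 5.2.2 The Intersection of Two Ellipsoids

Our last result shows that the restriction to one quadratic constraint is also essential. The proof counts the splits needed to cover a set, as in [10]. It uses the sphere through the vertices of the unit cube, in the spirit of [12].

**Theorem 4.** *For every $r\ge1$, there are two ellipsoids in $\mathbb R^{2r+1}$, with coefficients of $O(r)$ bits, that have no common integer point, and such that every sequence of convexifications that makes their intersection empty uses at least $2^{r/2-1}$ distinct splits.*

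*Proof.* Let $N:=2^r$. For $x,y\in\mathbb R^r$, put

$$u(x):=\sum_{i=1}^r2^{i-1}x_i,\qquad H(x,y):=\sum_{i=1}^r\big(x_i^2-x_i+y_i^2-y_i\big).$$

Consider the two inequalities

$$N^2H(x,y)+\frac{z^2}{4N^4}\pm\Big(z-u(x)u(y)-\frac12\Big)\le\frac14.\tag{13}$$

Their quadratic parts are positive definite, because $|u(x)u(y)|\le N^2(x^\top x+y^\top y)/6$.

At an integer point, $H$ is a nonnegative integer. The two inequalities (13) would then force $|z-u(x)u(y)-\frac12|\le\frac14$, which is impossible. On the other hand, both hold at the $N^2$ points

$$\big(x,\ y,\ u(x)u(y)+\tfrac12\big),\qquad x,y\in\{0,1\}^r.$$

Consider a split with $\pi=(a,b,m)$. It excludes such a point only if $m$ is odd and

$$a^\top x+b^\top y+m\,u(x)u(y)=\pi_0+\frac{1-m}2.$$

View the solutions $(x,y)$ as the edges of a bipartite graph with $N$ vertices on each side. This graph has no 4-cycle. Otherwise, the alternating sum of four such equations would give $m(u(x)-u(x'))(u(y)-u(y'))=0$ with $x\ne x'$ and $y\ne y'$.

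Let $e$ be the number of edges. Any two vertices have at most one common neighbor, so counting paths of length two gives $e^2/N-e\le N^2$. Hence $e\le2N^{3/2}$. At least $\sqrt N/2$ splits are therefore needed to exclude all $N^2$ points. $\square$

## References

[1] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *Journal of the ACM*, 52:749–765, 2005.

[2] R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54:159–180, 1986.

[3] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[4] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[5] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

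[6] A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

[7] A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

[8] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[9] D. Dadush, S. S. Dey, and J. P. Vielma. The split closure of a strictly convex body. *Operations Research Letters*, 39:121–126, 2011.

[10] S. Dash, N. B. Dobbs, O. Günlük, T. J. Nowicki, and G. M. Świrszcz. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming*, 145:483–508, 2014.

[11] J. Håstad. Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica*, 8:75–81, 1988.

[12] H. Hijazi, P. Bonami, and A. Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26:31–44, 2014.

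[13] C. Hunkenschröder, G. Reuland, and M. Schymura. On compact representations of Voronoi cells of lattices. *Mathematical Programming*, 183:337–358, 2020.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[15] J. C. Lagarias, H. W. Lenstra, Jr., and C. P. Schnorr. Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. *Combinatorica*, 10:333–348, 1990.

[16] S. Modaresi, M. R. Kılınç, and J. P. Vielma. Intersection cuts for nonlinear integer programming: Convexification techniques for structured sets. *Mathematical Programming*, 155:575–611, 2016.

[17] J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

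[19] S. Yıldız and G. Cornuéjols. Disjunctive cuts for cross-sections of the second-order cone. *Operations Research Letters*, 43:432–437, 2015.
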